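# Smallest Utility-Independent Sufficient Information in Finite Dynamic Decision Problems with Non-Strategic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite dynamic decision problems with asymmetric information and non-strategic agents. Tavafoghi, Ouyang and Teneketzis proposed conditions under which a compression of the agents' information should preserve every expected flow of utility. They left open how to construct such a compression, whether a smallest one exists, and when its domain can be time-invariant. We show that their conditions are not sufficient as stated, and we prove their conclusion without such conditions for an explicit recursive compression, the *core information*. With public randomization, it reproduces the law of state and actions at each time under any strategy profile. Among all compressions that preserve optimality for every team utility, including utilities that reward unobserved reports, it is the smallest for all agents and all times at once. It also determines when two models have the same optimal values for all such utilities. Finally, deciding whether the private part of such a compression can have a bounded domain is $\Sigma^0_2$-complete, already for two agents and rational time-invariant data.

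## I. Introduction

### A. Background and Motivation

A single controller can replace its history by its belief about the state. The belief is computed recursively, serves every utility function, and contains nothing that is useless for all of them. With several agents, a history also matters through its correlation with the histories of the others, and signaling makes this correlation depend on the strategies.

Tavafoghi, Ouyang and Teneketzis [1] approach this difficulty through *sufficient private information*, a compression $S_t^i$ of agent $i$'s history that satisfies four conditions. Their main result [1, Theorem 2] says that the expected utility flows of any strategy profile can be reproduced from $S^i_t$, a common belief $\Pi_t$ and a public randomization device. The compression has to be guessed. The authors name three open problems [1, Sections IV-A and VI-A]: to construct it, to find a minimal one, and to determine when one with a time-invariant domain exists. We answer all three for compressions that must serve every utility.

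### B. Related Literature

The common information approach [2] compresses common information and leaves private information unchanged. Kao and Subramanian [3] develop approximate counterparts of the conditions in [1]. Tang, Subramanian and Teneketzis [4] give conditions for games, among them *unilaterally sufficient information*. Oliehoek, Whiteson and Spaan [5] give a constructive lossless rule, also used in [6]: merge two histories of an agent if they induce the same belief about the state and the other agents' histories. Sufficient statistics for teams are studied by Wu and Lall [7] and by Lemon and Lall [8], whose weak sufficient statistics are also necessary for optimality under all cost functions. To our knowledge, none of these works proves that a compression is the smallest in a dynamic problem with signaling.

We use the comparison of static information structures due to Lehrer, Rosenberg and Shmaya [9]; see [10] for many agents. Gossner [11] obtains minimal representations for a finer, game-theoretic equivalence. Our cores are modeled on cores of graphs [12]. Their definition is analogous to that of *sensitive* Bell boxes in [13], and the uniqueness in Theorem 1(ii) parallels [13, Lemma 34]. Splitting a support into commonly known components goes back to Aumann [14], and a similar device is used for team games in [15]. The passage to Markov randomization follows Derman and Strauch [16].

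### C. Contribution

For finite models we prove the following.

1. An explicit recursion reproduces every flow of utility with public randomization (Theorem 2) and gives a dynamic program for teams (Theorem 3). No condition has to be verified.
2. No scheme that is optimal for all team utilities, with reports allowed, can give any agent a smaller private domain at any time (Theorem 4). The competing scheme may be non-recursive, randomized and strategy-dependent, and may signal differently.
3. The recursion is a complete invariant of the model's optimal team values (Theorem 5).
4. Boundedness of the smallest domains is $\Sigma_2^0$-complete, and the bound, when it exists, exceeds every computable function of the model (Theorem 7).

We also show that [1, Theorem 2] is false as stated (Example 1). Our proofs use no result of [1].

### D. Organization

Section II contains the model and Section III the counterexample. Section IV constructs the core information. The main results are stated in Section V and discussed in Section VI. Section VII treats restricted classes of utilities, Section VIII treats the infinite horizon, and Section IX concludes. All theorems and lemmas are proved in the Appendix.

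### Notation

Subscripts denote time and superscripts denote agents. A symbol without a superscript denotes the tuple over all agents. We write $\langle u,\mu\rangle$ for the expectation of $u$ under $\mu$. Terms of weight zero are omitted from convex combinations.

## II. Model

*1) System dynamics:* There are $N$ agents and $T$ periods. The state $X_t\in\mathcal X_t$, the observations $O_t^i$ and the actions $A_t^i$ take values in finite sets. The pair $(X_1,O_1)$ has law $\mu_1$. Given the past, $(X_{t+1},O_{t+1})$ has law $Q_t(\cdot\mid X_t,A_t)$.

*2) Information structure:* Agent $i$ knows $H_t^i:=O^i_{1:t}$ and its own past decisions. The model of [1] is the case in which $O_t^i$ consists of a common and a private observation with independent noises.

*3) Strategies and utilities:* Besides $A_t^i$, agent $i$ chooses a *report* $B_t^i$ from a finite set. Reports, such as a decoder's estimate, affect neither the state nor the observations. Utilities have the form $u_t^i(X_t,A_t,B_t)$ and are summed over time. In a *team* all agents have the same utility. Singleton report sets give the setting of [1].

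A *pure profile* specifies $(A_t^i,B_t^i)$ as a function of $H_t^i$. A *profile* is a random pure profile, drawn independently of the system. Since all randomization can be drawn in advance, this covers behavioral strategies with or without a public device.

The *flow* of a profile is $\varphi=(\varphi_1,\dots,\varphi_T)$, where $\varphi_t$ is the law of $(X_t,A_t,B_t)$. Profiles with the same flow give every agent the same expected utility in every period, whatever the utilities are.

## III. Strategies and Beliefs

Information that changes no agent's belief about what is rewarded can still be valuable to a team.

**Example 1.** Let $\Theta$ be a fair bit. Given $\Theta$, the states $X_t=(O_t^1,O_t^2)\in\{1,2,3\}^2$ are independent. They are uniform on the pairs with equal entries if $\Theta=0$, and on the pairs with unequal entries if $\Theta=1$. This is a Markov chain, because $X_t$ determines $\Theta$. Actions lie in $\{1,2,3\}$, are unobserved, and do not affect the state. The team earns $1$ at time $t$ if $\mathbf 1\{A_t^1\ne A_t^2\}=\Theta$, and $0$ otherwise. Playing $A_t^i=O_t^i$ earns $1$ in every period.

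Let $S_t^i$ be constant. Conditions (i), (ii) and (iv) of [1, Definition 2] concern the update of $S$ and the prediction of $S$ and of the common observation. They hold because these variables are constant. Condition (iii) requires that, under compressed strategies, an agent's history give the same expected utility for each joint action as its compression does. It holds because $H_t^i$ is independent of $\Theta$, so both sides equal $1/2$.

Strategies based on $S_t^i$, the common belief and public randomization choose actions independent of $\Theta$, and they earn $1/2$ per period. This contradicts [1, Theorem 2]. The proof there passes from statements about one agent's discarded information to a statement about all of it jointly.

The example also shows that there need not be a coarsest lossless partition of histories. Take $\Theta$ alone as the state, with two rounds of observations. The agents lose nothing if both keep the first round, or if both keep the second, since a shared uniform permutation of $\{1,2,3\}$ regenerates the missing round. The only common coarsening of these two compressions is the constant one. Uniqueness can therefore hold only up to isomorphism.

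## IV. Core Information

### A. Cores of Information Structures

A *structure* over $\mathcal X$ is the law $\mu$ of a state $X\in\mathcal X$ and signals $P^i$ in finite sets $\mathcal P^i$. A *local map* $f=(f^1,\dots,f^N)$ applies $f^i$ to $P^i$, and $f\mu$ is the law of $(X,f(P))$. We call $f$ bijective if every $f^i$ is. In that case $\mu$ and $f\mu$ are *isomorphic*.

Write $\mu\succeq\nu$ if $\nu$ is a convex combination of structures $f\mu$. Write $\mu\equiv\nu$, and call the two *equivalent*, if also $\nu\succeq\mu$. For a utility $u(x,b)$ with finite decision sets, let
$$v_u(\mu):=\max_f\langle u,f\mu\rangle$$
be the value of the static team. It is convex in $\mu$.

**Lemma 1** ([9], [10]). *$\mu\succeq\nu$ if and only if $v_u(\mu)\ge v_u(\nu)$ for all finite decision sets and all $u$.*

The *direct sum* $\bigoplus_j w_j\mu_j$ draws $j$ with probability $w_j$, draws $(X,P)$ from $\mu_j$, and shows $(j,P^i)$ to agent $i$. The agents can optimize separately for each $j$, so
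$$v_u\Big(\bigoplus_j w_j\mu_j\Big)=\sum_j w_jv_u(\mu_j).\tag{1}$$

A variable is *commonly known* if, for each $i$, it is almost surely a function of $P^i$. A structure is *connected* if it has no signal of probability zero and every commonly known variable is almost surely constant. Link two joint signals of positive probability when they share a coordinate. The components of this graph decompose any structure without null signals, uniquely, into a direct sum of connected ones.

**Definition 1 (Core).** A structure $\kappa$ is a *core* if, whenever $\kappa=\sum_f c_f\,f\kappa$ is a convex combination over local maps of its signal sets into themselves, every $f$ that occurs is bijective.

**Theorem 1.**

*(i) For every structure $\mu$ there is a local map $r$ such that $r\mu$ is a core equivalent to $\mu$.*

*(ii) Equivalent cores are isomorphic. For every agent, the core of $\mu$ has no more signals than any structure equivalent to $\mu$.*

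*(iii) A direct sum of connected structures is a core if and only if the summands are pairwise non-isomorphic cores.*

Let $\mathcal K_t$ contain one representative $\pi$ of each isomorphism class of connected cores over $\mathcal X_t$, with signal sets $\{1,\dots,n^i(\pi)\}$. By Theorem 1, for each structure $\nu$ over $\mathcal X_t$ we can fix a local map $r_\nu$ with
$$r_\nu\nu=\bigoplus_{\pi\in\mathcal K_t}w_\nu(\pi)\,\pi\;\equiv\;\nu.\tag{2}$$
The finitely supported weights $w_\nu$ depend only on the equivalence class of $\nu$. The output of $r^i_\nu$ is a pair $(\pi,s^i)$, and almost surely all agents obtain the same $\pi$.

### B. Core Based Update Rule

For a structure $\mu$ over $\mathcal X_t$ and a local map $\alpha$ into the action sets, define
$$F_t(\mu,\alpha)\big(x',(p^i,o^i)_{i}\big):=\sum_x\mu(x,p)\,Q_t(x',o\mid x,\alpha(p)).\tag{3}$$
This is the structure obtained when the agents act by $\alpha$ and append their next observations. A *prescription* at $\pi\in\mathcal K_t$ is a local map $\gamma=(\alpha,\beta)$ from the signals of $\pi$ to actions and reports.

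**Definition 2 (Core information).** Let $(\Pi_1,S_1^i):=r^i_{\mu_1}(O_1^i)$. If the prescription $(\alpha_t,\beta_t)$ is used at time $t$, let
$$(\Pi_{t+1},S^i_{t+1}):=r^i_{F_t(\Pi_t,\alpha_t)}(S_t^i,O^i_{t+1}).\tag{4}$$

The update maps do not depend on the utilities, the report sets or the horizon. We put $\psi_t(\cdot\mid\pi,\alpha):=w_{F_t(\pi,\alpha)}$.

### C. Core Based Strategy

Let $\omega_1,\omega_2,\dots$ be public, independent, uniform on $[0,1]$, and independent of the system.

**Definition 3.** A *core based (CB) strategy* $\sigma$ selects a prescription $\Gamma_t=\sigma_t(\Pi_t,\omega_t)$, and agent $i$ plays $(A_t^i,B_t^i)=\Gamma_t^i(S_t^i)$. It is *pure* if it does not use $\omega$.

Call $\pi$ *reachable at $t$* if $\Pi_t=\pi$ has positive probability under some CB strategy, or equivalently under some pure one. Finitely many $\pi$ are reachable at each time. Define
$$k_t^i:=\max\{n^i(\pi):\pi\text{ is reachable at }t\}.$$

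### D. Special Cases

*1) One agent:* A connected structure has one signal, so it is a distribution on $\mathcal X_t$. Then $S_t$ is constant, $\Pi_t$ is the usual belief, and (4) is Bayes' rule.

*2) Example 1:* Let $\pi^*$ be the structure with state $X_t$ and signals $O_t^1,O_t^2$. It is connected. It is a core because each signal equals a coordinate of the state, so only the identity can occur in Definition 1. A shared uniform permutation applied to $O_{t+1}^1$ and $O_{t+1}^2$ regenerates the conditional law of $O_t$ given $X_{t+1}$. Hence $F_t(\pi^*,\alpha)\equiv\pi^*$, so $\Pi_t=\pi^*$ and $k_t^i=3$ for all $t$.

## V. Main Results

We first obtain the conclusion of [1, Theorem 2] in every finite model.

**Theorem 2 (Sufficiency).**

*(i) Under every CB strategy, the conditional law of $(X_t,S_t)$ given $(\Pi_{1:t},\omega_{1:T})$ is $\Pi_t$. Given the same variables, $\Pi_{t+1}$ has law $\psi_t(\cdot\mid\Pi_t,\alpha_t)$.*

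*(ii) For all report sets and every profile $g$, there is a CB strategy $\sigma$ with the same flow. In particular, for all utilities and all $i$ and $t$,*
$$\mathbb E^g\sum_{\tau=t}^Tu_\tau^i(X_\tau,A_\tau,B_\tau)=\mathbb E^\sigma\sum_{\tau=t}^Tu_\tau^i(X_\tau,A_\tau,B_\tau).$$

As in [1], decisions depend on a common belief, a private statistic and the current public draw. Here $\Pi_t$ is commonly known, but it need not be a function of the observations that the model designates as common.

**Theorem 3 (Dynamic program).** *For a team, let $V_{T+1}=0$ and*
$$V_t(\pi)=\max_{\gamma=(\alpha,\beta)}\Big\{\langle u_t,\gamma\pi\rangle+\sum_{\pi'}\psi_t(\pi'\mid\pi,\alpha)V_{t+1}(\pi')\Big\}.$$
*The optimal value over all profiles is $\sum_\pi w_{\mu_1}(\pi)V_1(\pi)$. Any choice of maximizers is an optimal pure CB strategy.*

For the converse we need a measure of size that applies to arbitrary strategies.

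**Definition 4.** A pure profile has *private size at most $m$ at $(i,t)$* if $(A_t^i,B_t^i)$ is almost surely a function of $(C,M)$. Here $C$ is commonly known from the histories at time $t$, and $M$ is a function of $H_t^i$ with at most $m$ values. A profile has this property if every pure profile in its support does.

Common knowledge is free of charge in this definition, and $M$ need not be recursive. A strategy of [1] has private size at most the cardinality of its private domain. A CB strategy has private size at most $k_t^i$.

**Theorem 4 (Minimality).**

*(i) Fix the action prescriptions of a pure CB strategy $\sigma$, and let $L_t^i=(\Pi_t,S_t^i)$. There are report sets and a team utility for which every optimal pure profile has the following two properties at every $t$.*

- *The triple $(X_t,A_t,B_t)$ has the law that $(X_t,A_t,L_t)$ has under $\sigma$.*
- *Write $B_t^i=(\hat\Pi_t,\hat S_t^i)$. For every commonly known $C$, the law of $(X_t,\hat S_t)$ given $(\hat\Pi_t,C)$ is $\hat\Pi_t$.*

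*(ii) Call an array $(m_t^i)$ adequate if, for all report sets and all team utilities, some optimal profile has private size at most $m_t^i$ at every $(i,t)$. Then $(m_t^i)$ is adequate if and only if $m_t^i\ge k_t^i$ for all $i$ and $t$.*

Part (i) says that a single utility forces every optimal team to compute a copy of the core information, including its common part. Part (ii) says that the domains cannot be traded against each other. Remembering more earlier, or letting another agent remember more, never lowers the requirement at $(i,t)$.

This does not follow from Theorem 1 alone, because a competing profile may act differently and so generate different information structures. The proof shows that this freedom disappears along pure CB strategies.

**Theorem 5 (Complete invariant).** *Consider two models with the same agents, horizon, state sets and action sets. Their observation sets, initial laws and kernels may differ. The following are equivalent.*

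*(a) They have the same optimal value for all report sets and team utilities.*

*(b) They have the same set of flows for all report sets.*

*(c) Under every pure CB strategy and for every $t$, $\Pi_t$ has the same law in both.*

In particular, no redesign of the sensors that preserves all optimal values can reduce any $k_t^i$.

## VI. Discussion

### A. Constructive Algorithm

To reduce a structure $\mu$, solve the linear program that maximizes the weight on non-bijective maps subject to $\mu=\sum_fc_f\,f\mu$ and $c\ge0$. If the maximum is zero, $\mu$ is a core. Otherwise apply a non-bijective map of positive weight, delete the unused signals, and repeat. The proof of Theorem 1(i) justifies this procedure.

Representatives can be chosen by lexicographic order among relabelings. Thus (4) and $k_t^i$ are computable from rational data. The linear programs have exponential size, and we make no claim of efficiency.

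### B. Comparison with Other Approaches

In Example 1 there is no common information, so the approach of [2] keeps $3^t$ observation histories per agent. Given $H_t^1=h$, the unique most likely value of $H_t^2$ is $h$. Distinct histories therefore induce distinct beliefs, and the rule of [5] merges none of them. The same holds for unilaterally sufficient information [4], which must determine this belief. The core information has three values.

### C. The Role of the Utility Class

A fixed utility may need less than $k_t^i$, but then a smallest array need not exist. Let $T=1$ and let each of two agents observe its own independent fair bit. Pay $1$ if one agent passes and the other names its own bit. The sizes $(2,1)$ and $(1,2)$ both achieve the value $1$, whereas $(1,1)$ achieves only $1/2$.

## VII. Generalization

The construction can be adapted to a restricted class of utilities. Let $\mathcal V_t$ be linear spaces of functions on $\mathcal X_t$ that contain the constants and satisfy
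$$\sum_{x'}Q_t(x',o\mid\cdot,a)\,v(x')\in\mathcal V_t\qquad\text{for all }v\in\mathcal V_{t+1},\ a,\ o.\tag{5}$$
The smallest such spaces containing given utilities are found by backward induction. Identify two laws of $(X_t,P)$ if they give the same value to $\mathbb E[v(X_t)\mathbf 1\{P=p\}]$ for all $v\in\mathcal V_t$ and all $p$.

**Proposition 1.** *With this identification of structures, conditional laws and flows, Theorems 1–4 hold for the class of utilities with $u_t^i(\cdot,a,b)\in\mathcal V_t$ for all $a,b$.*

## VIII. Extension to Infinite Horizon

Let the sets and the kernel be time-invariant and let $T=\infty$. We use the same maps $r_\nu$ at all times, so (4) is time-invariant too.

**Theorem 6.** *For every profile there is a CB strategy with the same $\varphi_t$ for all $t\ge1$. For each $\delta\in(0,1)$ there is also a stationary CB strategy with the same discounted sum $\sum_t\delta^{t-1}\varphi_t$.*

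Put $k^i:=\sup_tk_t^i$. By Theorem 4, finite time-invariant private domains are adequate for all horizons exactly when every $k^i$ is finite. In that case the $k^i$ are their smallest sizes. No algorithm recognizes this case.

**Theorem 7.** *For time-invariant models with rational data, deciding whether all $k^i$ are finite is $\Sigma_2^0$-complete. No computable function of the model bounds $k^i$ on the models for which it is finite. Both statements hold already for two agents with singleton action sets.*

## IX. Conclusion

In every finite model, reducing the current information structure to its core at each step preserves all flows, given public randomization. It also yields the smallest private domains that serve all team utilities with reports. These domains are computable at each time from rational data, although their boundedness is undecidable. We have not treated continuous spaces or strategic agents.

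## Appendix

**Proof of Lemma 1.** Local maps compose, so $v_u(f\mu)\le v_u(\mu)$. Together with convexity, this gives one direction. If $\nu$ lies outside the convex hull of the $f\mu$, a separating functional $u$ satisfies $v_u(\nu)\ge\langle u,\nu\rangle>\max_f\langle u,f\mu\rangle=v_u(\mu)$. ∎

The proofs of Theorems 1 and 4 use two properties of cores.

**Lemma 2.** *Let $\kappa$ be a core.*

*(a) If $\kappa=\sum_jc_j\nu_j$ is a convex combination and $\kappa\succeq\nu_j$ for every $j$, then $\nu_j=\kappa$ for every $j$.*

*(b) If $\eta\equiv\kappa$ and $\beta\eta=\kappa$ for a local map $\beta$, then $\eta=\sum_hc_h\,h\kappa$, where every $h$ that occurs satisfies $\beta h=\mathrm{id}$.*

**Proof.** (a) Write $\nu_j=\sum_fc_{jf}\,f\kappa$. Then $\kappa=\sum_{j,f}c_jc_{jf}\,f\kappa$, so every $f$ that occurs is bijective. The entries of $f\kappa$ are therefore a permutation of those of $\kappa$, and the two have the same Euclidean norm. Strict convexity of the Euclidean ball forces $f\kappa=\kappa$ for each such $f$.

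(b) Take any representation $\eta=\sum_hc_h\,h\kappa$. Applying $\beta$ gives $\kappa=\sum_hc_h(\beta h)\kappa$. Each $\theta_h:=\beta h$ is bijective by Definition 1, and $\theta_h\kappa=\kappa$ by (a). Replace $h$ by $h\theta_h^{-1}$. This leaves $h\kappa$ unchanged. ∎

**Proof of Theorem 1.** (i) If $\mu$ is not a core, write $\mu=\sum_fc_f\,f\mu$ with some $f_0$ not bijective. For every $u$,
$$v_u(\mu)\le\sum_fc_f\,v_u(f\mu),\qquad v_u(f\mu)\le v_u(\mu)\ \text{ for each }f.$$
Hence $v_u(f_0\mu)=v_u(\mu)$ for every $u$, and $f_0\mu\equiv\mu$ by Lemma 1. Restrict the signal sets to the images of the maps $f_0^i$. No set grows and at least one shrinks. Repeating this step ends in a core.

(ii) Let $\kappa\equiv\kappa'$ be cores and write $\kappa=\sum_fc_f\,f\kappa'$. Since $\kappa\succeq\kappa'\succeq f\kappa'$, Lemma 2(a) gives $f\kappa'=\kappa$. In the same way $h\kappa=\kappa'$ for some $h$. Then $fh$ fixes $\kappa$ and $hf$ fixes $\kappa'$, so both are bijective. Hence $f$ is bijective.

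If $\nu\equiv\mu$, the core obtained from $\nu$ in (i) has no more signals than $\nu$ for any agent, and it is isomorphic to the core of $\mu$. In particular, cores have no null signals.

(iii) Suppose that a summand is not a core, or that two summands are isomorphic. By (1) we can shrink that summand, or merge the two, and obtain an equivalent structure with fewer signals. By (ii) the sum is not a core.

Conversely, let $\mu=\bigoplus_jw_j\kappa_j$ with pairwise non-isomorphic connected cores, and suppose that $\mu=\sum_fc_f\,f\mu$. The support of $f\mu$ lies in that of $\mu$, so after applying $f$ all agents hold the same summand index. By connectedness, $f$ sends summand $j$ into a single summand $f(j)$. Write $f_j$ for this restriction. Comparing summands gives
$$w_l\kappa_l=\sum_{(f,j):\,f(j)=l}c_fw_j\,f_j\kappa_j.\tag{6}$$

Draw $f$ from $c$ and $J$ from $w$ independently, and put $J'=f(J)$. Total masses in (6) show that $J'$ also has law $w$. Fix $u$ and let $U(j)=v_u(\kappa_j)$. Convexity and (6) give $U(J')\le\mathbb E[U(J)\mid J']$. Both sides have the same mean, so equality holds. Therefore
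$$\mathbb E[U(J)U(J')]=\mathbb E[U(J')^2]=\mathbb E[U(J)^2],$$
and $\mathbb E[(U(J)-U(J'))^2]=0$.

Since $u$ was arbitrary, $\kappa_{f(j)}\equiv\kappa_j$ for all $f$ and $j$. By (ii), $f(j)=j$. Now (6) reads $\kappa_j=\sum_fc_f\,f_j\kappa_j$. So every $f_j$ is bijective, and hence so is every $f$. ∎

**Proof of Theorem 2.** (i) Fix $\omega_{1:T}$, so that $\Gamma_t$ is a function of $\Pi_t$. At $t=1$ the assertion about $(X_t,S_t)$ is (2). Suppose it holds at $t$. Given $\Pi_{1:t}$, the state $X_{t+1}$ and the signals $(S_t^i,O_{t+1}^i)$ then have law $F_t(\Pi_t,\alpha_t)$. Applying (2) gives both the law of $\Pi_{t+1}$ and the assertion at $t+1$.

(ii) Consider the problem that starts at time $t$ from a structure $\mu$, in which agent $i$ knows $(P^i,O^i_{t+1:\tau})$ at time $\tau$. Let $\mathcal F_t(\mu)$ be its convex set of flows $(\varphi_t,\dots,\varphi_T)$. Let $\mathcal F_{T+1}$ consist of the empty sequence. We use three facts.

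- The flow of a pure profile is linear in $\mu$. Running it on $f\mu$ gives the same flow as running it on $\mu$ after each agent applies $f^i$. Hence $\mu\succeq\nu$ implies $\mathcal F_t(\mu)\supseteq\mathcal F_t(\nu)$.
- A pure profile on a direct sum is a free choice of one pure profile for each summand. Hence $\mathcal F_t(\bigoplus_jw_j\mu_j)$ is the Minkowski sum $\sum_jw_j\mathcal F_t(\mu_j)$.
- A pure profile from time $t$ consists of a prescription $(\alpha,\beta)$ and a pure profile from time $t+1$ for $F_t(\mu,\alpha)$.

Together with (2), these give
$$\mathcal F_t(\pi)=\operatorname{conv}\bigcup_{\gamma=(\alpha,\beta)}\Big(\{\gamma\pi\}\times\sum_{\pi'}\psi_t(\pi'\mid\pi,\alpha)\,\mathcal F_{t+1}(\pi')\Big).\tag{7}$$

Let $\varphi$ be the flow of $g$. We construct $\sigma$ forward in time. With $d_t$ denoting the law of $\Pi_t$ under $\sigma_{1:t-1}$, we maintain
$$(\varphi_t,\dots,\varphi_T)\in\sum_\pi d_t(\pi)\,\mathcal F_t(\pi).\tag{8}$$
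At $t=1$ this follows from (2) and the first two facts.

Given (8), express the point chosen in each $\mathcal F_t(\pi)$ by (7). The sets in the union are convex, so one point for each $\gamma$ suffices. Call its weight $q_t(\gamma\mid\pi)$, and let $\sigma_t(\pi,\omega_t)$ have law $q_t(\cdot\mid\pi)$. By (i), the flow of $\sigma$ at time $t$ is
$$\sum_{\pi,\gamma}d_t(\pi)\,q_t(\gamma\mid\pi)\,\gamma\pi=\varphi_t.$$
The remaining coordinates $(\varphi_{t+1},\dots,\varphi_T)$ lie in
$$\sum_{\pi,\gamma,\pi'}d_t(\pi)\,q_t(\gamma\mid\pi)\,\psi_t(\pi'\mid\pi,\alpha)\,\mathcal F_{t+1}(\pi')=\sum_{\pi'}d_{t+1}(\pi')\,\mathcal F_{t+1}(\pi').$$
The equality holds because $a\mathcal F+b\mathcal F=(a+b)\mathcal F$ for convex $\mathcal F$ and $a,b\ge0$. This is (8) at $t+1$. ∎

**Proof of Theorem 3.** By Theorem 2(ii), it suffices to optimize over CB strategies. By Theorem 2(i), these are the randomized Markov policies of a finite Markov decision process with state $\Pi_t$, action $\gamma$, reward $\langle u_t,\gamma\pi\rangle$ and kernel $\psi_t$. The stated recursion is its backward induction. ∎

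For Theorems 4 and 5, fix the action prescriptions of a pure CB strategy $\sigma$. Let $\lambda_t$ be the law of $(X_t,L_t)$ under $\sigma$. By Theorem 2(i), $\lambda_t=\bigoplus_\pi d_t(\pi)\pi$, which is a core by Theorem 1(iii). Write $A_t=a_t(L_t)$, where $a_t$ is a local map. The structure $F_t(\lambda_t,a_t)$ is a direct sum indexed by $\Pi_t$, so (1), (2) and Lemma 1 give
$$\mu_1\equiv\lambda_1,\qquad F_t(\lambda_t,a_t)\equiv\lambda_{t+1}.\tag{9}$$
Let $\varphi_t^\sigma$ be the law of $(X_t,A_t,L_t)$. This is the flow of $\sigma$ when the report sets are the signal sets of $\lambda_t$ and $B_t^i=L_t^i$.

**Lemma 3.** *Let $t\le T+1$. Suppose that a mixture of pure profiles $g_j$, with weights $c_j>0$, has flow $\varphi_\tau^\sigma$ at every $\tau<t$. Then each $g_j$ has flow $\varphi^\sigma_\tau$ at every $\tau<t$. Moreover, the law $\eta_\tau^j$ of $(X_\tau,H_\tau)$ under $g_j$ is equivalent to $\lambda_\tau$ for every $\tau\le\min(t,T)$.*

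**Proof.** We have $\eta_1^j=\mu_1\equiv\lambda_1$. Suppose that $\tau<t$ and that $\eta_\tau^j\equiv\lambda_\tau$ for all $j$. Let $\beta_j$ be the report map of $g_j$ at time $\tau$. Then
$$\lambda_\tau=\sum_jc_j\,\beta_j\eta_\tau^j,\qquad\lambda_\tau\succeq\beta_j\eta_\tau^j.$$
Lemma 2(a) gives $\beta_j\eta^j_\tau=\lambda_\tau$. The identity $A_\tau=a_\tau(B_\tau)$ holds almost surely under the mixture, and therefore under each $g_j$. So $g_j$ has flow $\varphi_\tau^\sigma$. If $\tau<T$, it also follows that $\eta_{\tau+1}^j=F_\tau(\eta_\tau^j,a_\tau\beta_j)$.

By (3), $F_\tau$ is linear in its first argument and satisfies
$$F_\tau(f\mu,\alpha)=(f\times\mathrm{id})\,F_\tau(\mu,\alpha f),\tag{10}$$
where $\mathrm{id}$ acts on the new observations. Taking $f=\beta_j$ shows that $\eta^j_{\tau+1}\succeq F_\tau(\lambda_\tau,a_\tau)$.

For the other direction, Lemma 2(b) gives $\eta_\tau^j=\sum_hc_h\,h\lambda_\tau$ with $\beta_jh=\mathrm{id}$. By (10),
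$$\eta^j_{\tau+1}=\sum_hc_h\,(h\times\mathrm{id})\,F_\tau(\lambda_\tau,a_\tau\beta_jh)=\sum_hc_h\,(h\times\mathrm{id})\,F_\tau(\lambda_\tau,a_\tau).$$
Hence $\eta^j_{\tau+1}\equiv F_\tau(\lambda_\tau,a_\tau)$, and (9) completes the induction. ∎

**Proof of Theorem 4.** (i) Take the signal sets of $\lambda_t$ as report sets. By Lemma 3 with $t=T+1$, the flow $\varphi^\sigma$ is not a convex combination of the finitely many pure flows that differ from it. Some linear functional therefore has $\varphi^\sigma$ as its unique maximizer among all flows. Every linear functional has the form $\sum_t\langle u_t,\varphi_t\rangle$, so it is a team utility. This proves the first property.

Let $g$ be an optimal pure profile. Let $\eta$ be its law of $(X_t,H_t)$ and $\beta$ its report map at time $t$. Lemma 3 gives $\eta\equiv\lambda_t$, and $\beta\eta=\lambda_t$. By Lemma 2(b) we can realize $\eta$ as follows: draw a local map $h$ with $\beta h=\mathrm{id}$, independently draw $(X_t,\Pi,S)$ from $\lambda_t$, and set $H_t^i=h^i(\Pi,S^i)$. Then $B_t^i=(\Pi,S^i)$.

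Given $(h,\Pi)$, the pair $(X_t,S)$ has law $\Pi$, and a commonly known $C$ is almost surely a function of each $S^i$. Since $\Pi$ is connected, $C$ is almost surely a function of $(h,\Pi)$. So the law of $(X_t,S)$ given $(\Pi,C)$ is $\Pi$. This proves the second property.

(ii) The array $(k_t^i)$ is adequate by Theorem 3, with $C=\Pi_t$ and $M=S_t^i$. Conversely, fix $(i,t)$. Choose a pure $\sigma$ that reaches at time $t$ a core $\pi$ with $n^i(\pi)=k_t^i$, and take the utility from (i). Every pure profile in the support of an optimal profile is optimal. For any one of them, suppose that $B_t^i$ is a function of $(C,M)$. Condition on $\hat\Pi_t=\pi$ and on a value of $C$ of positive conditional probability. By (i), $\hat S_t^i$ then takes $k_t^i$ values with positive probability. Hence $M$ takes at least $k_t^i$ values. ∎

**Proof of Theorem 5.** The optimal value is the support function of the polytope of flows, so (a) and (b) are equivalent. By Theorem 2(i), the flow of a pure CB strategy is determined by the laws of the $\Pi_t$. Hence (c) implies (a), by Theorem 3.

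Assume (b), fix $\sigma$, and mark the objects of the second model with a prime. We show that $\lambda_t=\lambda_t'$ by induction on $t$. Suppose this holds at all earlier times. Then the flows $\varphi^\sigma$ of the two models agree before time $t$.

By (b), the flow $\varphi^\sigma$ of the first model is produced by a mixture of pure profiles in the second. Lemma 3, applied in the second model, shows that the history structure of each of these profiles at time $t$ is equivalent to $\lambda_t'$. The law of $(X_t,B_t)$ under the mixture is $\lambda_t$, so $\lambda_t'\succeq\lambda_t$. By symmetry $\lambda_t\equiv\lambda_t'$. The weights in (2) depend only on the equivalence class, so $d_t=d_t'$ and $\lambda_t=\lambda_t'$. ∎

**Proof of Proposition 1.** Replace each vector $\mu(\cdot,p)$ by the linear functional that it defines on $\mathcal V_t$. Local maps, mixtures and direct sums act linearly on these functionals. Probabilities of signals are retained because $1\in\mathcal V_t$, so supports and connectedness are unchanged.

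The state enters the proofs of Theorems 1–4 in three further ways.

- The map $F_t$ is well defined on the identified structures by (5). By iteration, so are flows.
- The separating functionals in Lemma 1 and Theorem 4 are now exactly the utilities whose sections lie in $\mathcal V_t$.
- Lemma 2(a) needs a strictly convex norm that is invariant under relabeling. Take $(\sum_p\|\mu(\cdot,p)\|^2)^{1/2}$ for any Euclidean norm on the dual of $\mathcal V_t$.

With these replacements the proofs apply as written. ∎

**Proof of Theorem 6.** A CB strategy is described by the distributions $q_t(\cdot\mid\pi)$ at the reachable $\pi$. These form a countable product of simplices, which is compact. The strategies that match the given flow up to time $T$ form a closed set, and it is nonempty by Theorem 2. These sets decrease with $T$, so they have a common element $\sigma$.

The second claim follows from the standard occupation measure argument. Let
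$$d(\pi,\gamma)=\sum_t\delta^{t-1}\,\mathbb P^\sigma(\Pi_t=\pi,\Gamma_t=\gamma),\qquad d(\pi)=\sum_\gamma d(\pi,\gamma).$$
Put $q(\gamma\mid\pi)=d(\pi,\gamma)/d(\pi)$ when $d(\pi)>0$, and define $q$ arbitrarily otherwise. Let $\Psi$ be the transition matrix of $\Pi$ under $q$ on the countable set of reachable cores. The vector $(d(\pi))_\pi$ solves $d=w_{\mu_1}+\delta\,d\Psi$. So does the discounted occupation measure of the stationary strategy $q$, and the solution in $\ell^1$ is unique. Both strategies therefore have discounted flow $\sum_{\pi,\gamma}d(\pi,\gamma)\,\gamma\pi$. ∎

**Proof of Theorem 7.** The numbers $k_t^i$ are computable, so the statement $\exists m\,\forall i,t:k_t^i\le m$ is in $\Sigma_2^0$.

We use two classical results. First, from an index of a recursively enumerable set $W\subseteq\mathbb N$ one can compute an integer polynomial $\Phi$ such that $n\in W$ if and only if $\Phi(n,x)=0$ for some $x\in\mathbb N^e$ [17]. Second, deciding from an index whether $W$ is finite is $\Sigma^0_2$-complete [18].

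From $\Phi$ we construct a two-agent model with singleton action sets such that
$$\sup W\le k^i\le4\sup W+5,\qquad i=1,2,\tag{11}$$
where $\sup\emptyset=0$. This proves hardness. It also excludes a computable bound. Indeed, let $W$ consist of the halting time of a given machine, and be empty if the machine does not halt. A computable bound on $k^i$ would then decide the halting problem.

*Step 1: a family of structures.* For $\rho\in[0,1]$ let $D_\rho$ be the following noisy box of Popescu and Rohrlich [19]. The state $(\Theta^1,\Theta^2)$ is a pair of independent fair bits. Agent $i$ sees $(\Theta^i,R^i)$, where the bits $R^i$ satisfy
$$\mathbb P(r^1,r^2\mid\theta)=\tfrac14\big(1+\rho\,(-1)^{r^1+r^2+\theta^1\theta^2}\big).\tag{12}$$
For $\rho<1$ all pairs of signals have positive probability, so $D_\rho$ is connected.

For $\rho\le1/2$ the agents can generate $D_\rho$ from the $\Theta^i$ and shared randomness. Take shared fair bits $a,b,c$ and set, modulo 2,
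$$R^1=c+a\Theta^1,\qquad R^2=c+b\Theta^2+ab.$$
Then $R^1+R^2+\Theta^1\Theta^2=(\Theta^1+b)(\Theta^2+a)$, which equals $1$ with probability $1/4$ for every value of $\Theta$. This generates $D_{1/2}$. Mixing with independent fair bits gives the smaller values of $\rho$.

For $\rho>1/2$ the structures $D_\rho$ are pairwise inequivalent. Take the utility $u=(-1)^{b^1+b^2+\theta^1\theta^2}$ of [20]. If $b^i$ depends only on $\theta^i$, the four values of $u$ have product $-1$, so their mean is at most $1/2$. Hence $v_u(D_{1/2})\le1/2$. Since $D_\rho=(2\rho-1)D_1+(2-2\rho)D_{1/2}$, convexity gives $v_u(D_\rho)\le\rho$. The choice $b^i=R^i$ attains $\rho$.

*Step 2: an automaton.* Consider words $z$ over $\{0,1,\dots,e,\sharp\}$. Let $n,x_1,\dots,x_e,j$ count the occurrences of these letters. Put
$$y(z)=(n+1)\big(1-\Phi(n,x)^2\big)-j$$
if $z$ is a word without $\sharp$ followed by $j\ge1$ copies of $\sharp$. Put $y(z)=0$ otherwise. Then $y(z)>0$ exactly when $z$ has this form, $\Phi(n,x)=0$ and $j\le n$. Every word therefore has at most $\sup W$ prefixes with $y>0$.

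Appending a letter acts by an integer matrix on the vector of all monomials of bounded degree in the counts. Take the tensor product with a deterministic automaton that recognizes the required form. This gives integer matrices $M_\zeta$, one for each letter $\zeta$, and an integer vector $\ell$, such that $y(z)$ is the first entry of $M_{z_1}\cdots M_{z_{|z|}}\ell$.

We convert this to a probabilistic automaton, in the spirit of [21]. Let the integer $\Lambda\ge1$ bound all absolute row sums of the $M_\zeta$ and all $|\ell_p|$. The states are pairs $(p,s)$ with $s=\pm1$, together with an absorbing state $\bot$. The initial state is $(1,+1)$. On reading $\zeta$, the automaton moves from $(p,s)$ to $(p',s\operatorname{sign}M_\zeta(p,p'))$ with probability $|M_\zeta(p,p')|/\Lambda$. With the remaining probability it moves to $\bot$.

Set $\rho(p,s)=\frac12+s\ell_p/(4\Lambda)$ and $\rho(\bot)=\frac12$. After reading $z$, the mean of $\rho$ is
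$$\bar\rho(z)=\frac12+\frac{y(z)}{4\Lambda^{|z|+1}}\in\Big[\frac14,\frac34\Big].\tag{13}$$

*Step 3: the model.* The state is $(\Theta^1,\Theta^2,E_t)$. The first two coordinates are constant in time, independent, and uniform on $\{0,1,*\}$ and $\{0,1\}$ respectively. Agent $i$ sees $\Theta^i$ at time 1. The coordinate $E_t$ is a state of the automaton or an absorbing symbol $\dagger$, and $E_1=(1,+1)$.

At each transition both agents see an independent uniform letter. If $E_t\ne\dagger$, the automaton reads this letter with probability $1/2$. Otherwise it *stops*: $E_{t+1}=\dagger$, bits are drawn by (12) with $\rho=\rho(E_t)$, and agent $i$ sees $R^i$. When $\Theta^1=*$, stopping instead shows a fair bit $R^2$ to agent 2 and nothing to agent 1. There are no other observations.

Let $\eta_z$ be the history structure at time $t$ given the letters $z$, where $|z|=t-1$, with null signals deleted. Let $J\in\{1,\dots,t-1,\infty\}$ be the transition at which the automaton stopped. It is independent of $\Theta$. Given $J=\tau<\infty$ and $\Theta^1\ne*$, the bits obey (12) with $\rho_\tau:=\bar\rho(z_1\cdots z_{\tau-1})$.

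The signal $*$ of agent 1 occurs together with every signal of agent 2. So $\eta_z$ is connected, and so is its core $\kappa_z$, which is a local image of it. The full history structure is a direct sum of the $\eta_z$, and by Lemma 3 it is equivalent to $\lambda_t$. By Theorem 1, the cores reachable at time $t$ are exactly the $\kappa_z$ with $|z|=t-1$.

*Step 4: the upper bound.* Let $m\le\sup W$ be the number of $\tau$ with $\rho_\tau>1/2$. Whenever $J<\infty$ and $\rho_J\le1/2$, let each agent who sees $(J,R^i)$ replace it by one symbol $\circ$.

The resulting structure is equivalent to $\eta_z$. To reverse the replacement, use shared randomness to draw $\tau$ from the law of $J$ on this event, and generate the bits for $\rho_\tau$ as in Step 1. On this event the state is $(\Theta,\dagger)$, which is independent of $J$. Agent 2's generated bit is fair, as required when $\Theta^1=*$.

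Each agent now has at most $1+2(2+2m)=4m+5$ signals. Theorem 1(ii) gives the upper bound in (11).

*Step 5: the lower bound.* Let $n\in W$ and $\Phi(n,x)=0$. Let $z$ be a word with counts $(n,x)$ followed by $n+1$ copies of $\sharp$. By (13), exactly $n$ of the $\rho_\tau$ exceed $1/2$. They are distinct, because they strictly decrease in $\tau$.

Condition on the event $G=\{\Theta^1\ne*,\,E_t=\dagger\}$. This event concerns only the state, so conditioning on it preserves equivalence. Hence $\kappa_z(\cdot\mid G)\equiv\eta_z(\cdot\mid G)$. Apart from null signals, the latter is a direct sum of the connected structures $D_{\rho_\tau}$, and $n$ of these are pairwise inequivalent by Step 1.

By Theorem 1(iii), its core has at least $n$ summands, and so at least $n$ signals for each agent. By Theorem 1(ii), $\kappa_z(\cdot\mid G)$ has at least $n$ signals for each agent. It has the same signal sets as $\kappa_z$. Thus $k^i\ge n$ for $i=1,2$, which proves (11). ∎
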